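\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cdim}{\operatorname{ccdim}}

\title{Abstention Is Necessary: Which Losses Have a Lov\'asz Hinge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lov\'asz hinge becomes consistent for structured binary prediction once each of the $k$ predictions may be withheld at half the cost of an error.
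We show that this kind of abstention is forced on every convex surrogate of subexponential dimension, and we find the form it must take for other label spaces.
Fix any finite loss for one prediction, and combine $k$ copies of it by a submodular set function.
Then either a generalized Lov\'asz hinge of dimension $O(k)$ is consistent for all set functions, or some set function requires dimension $2^{\Omega(k)}$.
We determine which case holds in three settings.
With two classes, low dimension is possible exactly when a deterministic report is minimax optimal.
With interchangeable classes, it requires graded confidence in a single class, ending in full abstention.
When the classes are the vertices of a graph and costs are distances, it is possible exactly when one may report every half-integral point of the graph's tight span.
Each graph therefore has a unique smallest abstain problem, for which we give an explicit surrogate and link.
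\end{abstract}

\section{Introduction}

In image segmentation and similar tasks, a model makes $k$ related predictions and is scored on their joint error.
The number of labels is exponential in $k$, so one looks for a surrogate loss that is convex, statistically consistent, and of small dimension.
The Lov\'asz hinge of Yu and Blaschko~\cite{YB} is convex, has dimension $k$, and applies whenever the joint error is a submodular function of the set of mistakes.
Finocchiaro, Frongillo and Nueve~\cite{FFN22} proved that it is inconsistent for that target unless the function is modular.
They also found the problem it does solve, the \emph{structured abstain problem}, in which any prediction may be withheld at half the cost of a mistake.
They later extended this positive result to label-dependent set functions and to more than two classes~\cite{FFN25}.

The three goals were thus met by changing the problem, and the change was read off from one particular surrogate.
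Could another surrogate ask for less?
One might prefer a more expensive abstention, one whose price depends on the class, or the option to name two classes instead of none.
It is also unclear what abstention should mean when the classes are ordered, or form a cycle or a taxonomy.
Existing lower bounds on dimension concern individual targets, such as 0-1 and ranking losses~\cite{RA} and, recently, the Jaccard and $F_1$ losses~\cite{ZJ,ZF}.
They do not say which changes to a problem make low dimension possible.

We answer these questions by treating the menu of reports at one position as the object to be classified.
We first prove a dichotomy for all finite menus: either a layered version of the Lov\'asz hinge is consistent for every submodular function, or every consistent convex surrogate needs exponential dimension for some such function (\S~\ref{sec:dichotomy}).
Our main result, Theorem~\ref{thm:main}, then lists the menus on the good side for two classes, for interchangeable classes, and for graph metrics (\S~\ref{sec:classification}).
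For example, an abstain option added to $C$-class 0-1 loss works if and only if it costs at most $1/2$.
For a graph metric, the reports one must add are the half-integral points of its tight span.
The structured abstain problem is the case of a single edge, and a taxonomy yields its internal nodes.
In \S~\ref{sec:construct} we construct the matching surrogates and links.

Several tools come from discrete optimization.
The layered hinge is the basic linear programming relaxation of a valued constraint problem.
The connection between exactness of that relaxation and symmetric averaging operations is due to Kolmogorov, Thapper and \v{Z}ivn\'y~\cite{KTZ,TZ}, and our symmetrized instance is modeled on their work.
Karzanov~\cite{Kar} and Hirai~\cite{Hir} used tight spans and related geometry to classify a different problem, minimum 0-extension.
Our rounding uses the half-integrality of two-variable inequalities~\cite{NT,HMNT}.
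The lower bounds here concern exact consistency and the worst submodular function.
For menus outside the three families we obtain necessary conditions and a decision procedure, but no closed-form criterion.

\section{Background}

\subsection{Notation}

Table~\ref{tab:notation} in \S~\ref{app:notation} collects the notation.
Let $\A$ be a set of $C\ge2$ classes.
We identify a report for one position with its vector of costs $r\in\reals_+^\A$, so that $r(a)$ is paid when the true class is $a$.
A \emph{menu} is a finite nonempty set $\R\subset\reals_+^\A$, and $T_0=\{r(a)\mid r\in\R,\,a\in\A\}$ is its set of costs.
A vector $z$ \emph{dominates} $r$ if $z\ge r$ coordinatewise.
Let $U$ be the set of vectors that dominate some report.
For $a\ne b$, put
\[
U_{ab}=\{(z(a),z(b))\mid z\in U\},\qquad K_{ab}=\conv U_{ab}.
\]
The polygon $K_{ab}$ is bounded by two axis-parallel rays and by edges of negative slope.

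With $k$ positions, labels are $y\in\Y=\A^k$ and predictions are $v\in\R^k$.
We write $v[y]=(v_i(y_i))_{i\in[k]}$ for the vector of individual costs, and $\{x>t\}=\{i\mid x_i>t\}$.
Scalar maps act on vectors coordinatewise.

\subsection{Polymatroids and the Lov\'asz extension}

A \emph{polymatroid} is an increasing submodular function $f:2^{[k]}\to\reals_+$ with $f(\varnothing)=0$.
These functions form a rational polyhedral cone $\F_k$.
The Lov\'asz extension
\[
F(x)=\int_0^\infty f(\{x>t\})\,dt,\qquad x\in\reals_+^k,
\]
is convex, nondecreasing and submodular~\cite{Bach,Lov}.
Each ordering of $[k]$ has a \emph{greedy vector} $g\ge0$, where $g_i$ is the marginal value of $i$ given its predecessors.
We have $F(x)\ge\langle g,x\rangle$, with equality when the ordering lists $x$ in decreasing order.
Hence, for any random nondecreasing map $\eta$ with $\eta(x)\ge0$,
\begin{equation}\label{eq:comonotone}
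\E\,\eta(x)=x\quad\Longrightarrow\quad\E\,F(\eta(x))=F(x).
\end{equation}

Given a menu and a family $f=(f_y)_{y\in\Y}$ of polymatroids, our target loss is
\begin{equation}\label{eq:target}
\ell^f(v,y)=F_y(v[y]),\qquad v\in\R^k .
\end{equation}
As in~\cite{YB,FFN25}, the polymatroid may depend on the label, which is needed to express the Jaccard loss.
If it does not, we call $f$ \emph{label-independent}.

\subsection{Running examples}\label{sec:examples}

The menu $\{(0,1),(1,0)\}$ gives structured binary classification: $\ell^f$ is $f$ applied to the set of mistakes.
Adding $(\frac12,\frac12)$ gives one half of the structured abstain loss of~\cite{FFN22}.
More generally, the \emph{$\alpha$-abstain menu}, for $0<\alpha\le1$, consists of the $C$ reports of 0-1 loss and the constant vector $\alpha\ones$.
For one position, Ramaswamy, Tewari and Agarwal~\cite{RTA} gave it a surrogate of dimension $\lceil\log_2C\rceil$ when $\alpha\le\frac12$.

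Our other examples start from a metric $d$ on $\A$, where predicting class $a$ is the report $d(a,\cdot)$.
Paths model ordinal labels and cycles model orientations.
For a taxonomy whose leaves all have the same depth, $d(a,b)$ is the height of the lowest common ancestor of $a$ and $b$.

\subsection{Calibration and prediction dimension}

Write $L(u;p)=\E_{Y\sim p}L(u,Y)$, and similarly for $\ell$.
With finitely many labels and reports, consistency is equivalent to the following condition~\cite{RA}.

\begin{definition}
A surrogate $L$ with link $\psi$ is \emph{calibrated} for $\ell$ if, for every $p\in\Delta_\Y$, the infimum of $L(u;p)$ over those $u$ for which $\psi(u)$ does not minimize $\ell(\cdot;p)$ exceeds $\inf_uL(u;p)$.
The \emph{convex calibration dimension} $\cdim(\ell)$ is the least $n$ for which some nonnegative convex surrogate on a convex subset of $\reals^n$ has a calibrated link.
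\end{definition}

\begin{theorem}[{\cite[Theorem 16]{RA}}]\label{thm:RA}
For any $p\in\Delta_\Y$, $\cdim(\ell)$ is at least the rank of the vectors $(\ell(v,y)-\ell(v',y))_{y:\,p_y>0}$, where $v,v'$ range over the minimizers of $\ell(\cdot;p)$.
\end{theorem}

The bound in~\cite{RA} is written $\|p\|_0-\mu-1$, where $\mu$ is the dimension of the space of directions in which $p$ can move both ways while a given minimizer stays optimal.
These directions are the vectors on the support of $p$ that are orthogonal to $\ones$ and to the differences above.
The differences are orthogonal to $p$, so $\ones$ is not in their span, and the two forms agree.

\subsection{Tight spans}\label{sec:tight}

For a symmetric $d:\A\times\A\to\Z_+$ with zero diagonal, let
\[
P_d=\{z\in\reals_+^\A\mid z(a)+z(b)\ge d(a,b)\text{ for all }a,b\}.
\]
When $d$ is a metric, every point of a larger metric space has its vector of distances to the classes in $P_d$.
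The minimal elements of $P_d$ form the \emph{tight span} of Isbell~\cite{Isb} and Dress~\cite{Dre}.
They are the $z$ with $z(a)=\max_b\,(d(a,b)-z(b))$ for all $a$.
Let $\R_d$ be the finite set of those with all coordinates in $\frac12\Z$.
Every half-integral point of $P_d$ dominates a point of $\R_d$, as one sees by lowering each coordinate in turn as far as possible.

For the complete graph, $\R_d$ is the $\frac12$-abstain menu.
For a path it consists of the classes and the midpoints of the edges.
For a taxonomy whose root branches it consists of the nodes, and for the 4-cycle it has 13 points.

\section{The dimension is either linear or exponential}\label{sec:dichotomy}

We begin with one surrogate that is defined for every menu, and show that it succeeds whenever any surrogate of subexponential dimension does.
Proofs not given in the text are in \S~\ref{app:proofs}.

\subsection{The layered Lov\'asz hinge}

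Let the surrogate prediction be $u\in(\Delta_\R)^k$, one distribution over reports for each position.
Define
\begin{equation}\label{eq:layered}
\Lambda^f(u,y)=\int_0^\infty F_y(h(t))\,dt,\qquad h_i(t)=\Pr_{r\sim u_i}[r(y_i)>t].
\end{equation}
This is a weighted sum of at most $|T_0|$ Lov\'asz extensions of linear functions of $u$, so it is convex and can be evaluated by sorting.
At point masses it equals $\ell^f$.
For the menu $\{(0,2),(2,0)\}$ it is the usual Lov\'asz hinge on $[-1,1]^k$.

Suppose each $u_i$ is uniform on a list $w_{i,1},\dots,w_{i,n}$ of reports, with repeats allowed.
Let the permutation $\tau_i\in\Sc_n$ sort this list by decreasing cost on $y_i$.
Then $\{h(t)\ge\nu/n\}=\{i\mid w_{i,\tau_i(\nu)}(y_i)>t\}$ for $\nu\in[n]$, and therefore
\begin{equation}\label{eq:sorted}
\Lambda^f(u,y)=\frac1n\sum_{\nu=1}^nF_y\bigl((w_{i,\tau_i(\nu)}(y_i))_i\bigr).
\end{equation}

\begin{definition}
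An \emph{instance} on $k$ positions is a finite list of \emph{terms} $(f_j,y^j)\in\F_k\times\A^k$ with weights $p_j>0$.
The menu $\R$ is \emph{liftable} if every instance, on any number of positions, satisfies
\begin{equation}\label{eq:exact}
\min_{u\in(\Delta_\R)^k}\sum_jp_j\Lambda^{f_j}(u,y^j)=\min_{v\in\R^k}\sum_jp_jF_j(v[y^j]).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:round}
If $\R$ is liftable, then for every $u\in(\Delta_\R)^k$ there is a random $V\in\R^k$ such that $\E F(V[y])\le\Lambda^f(u,y)$ for all $f\in\F_k$ and $y\in\Y$.
\end{lemma}

\subsection{From one gap to exponentially many ties}

The \emph{tie rank} of an instance is the rank of the vectors $(F_j(v[y^j])-F_j(v'[y^j]))_j$, where $v,v'$ range over the minimizers on the right of eq.~\eqref{eq:exact}.
A few extra positions turn an instance into a target loss, to which Theorem~\ref{thm:RA} applies.

Under a mild condition the target can be made label-independent.
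Call $\R$ \emph{anchored} if some report takes both values $\min T_0$ and $\max T_0$, and is the unique best report for some distribution on $\A$.
The $\alpha$-abstain menus are anchored.
So is any menu in $P_d$ that contains the classes of a metric $d$ and has no cost above the diameter: take one end of a diametral pair.

\begin{lemma}\label{lem:realize}
Suppose an instance with $N\ge2$ terms on $k_0$ positions has tie rank $m$.
Then for every $k\ge k_0+O(\log N)$ there is a family $f$ on $k$ positions with $\cdim(\ell^f)\ge m$.
If $\R$ is anchored, $f$ can be taken label-independent.
The implied constant depends only on $\R$.
\end{lemma}

We will turn any failure of eq.~\eqref{eq:exact} into a symmetric instance with no symmetric minimizer.
Independent copies of it then have exponentially many minimizers, and symmetry keeps them tied when we add terms that distinguish them.

\begin{theorem}\label{thm:dichotomy}
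Let $\R$ be any menu.
\begin{enumerate}
\item[(a)] If $\R$ is liftable, then for each $k$ there is one link with which $\Lambda^f$ is calibrated for $\ell^f$ for all $f$. In particular $\cdim(\ell^f)\le k(|\R|-1)$.
\item[(b)] Otherwise there is $\epsilon>0$ such that, for all large $k$, some $f$ has $\cdim(\ell^f)\ge2^{\epsilon k}$. If $\R$ is anchored, $f$ can be taken label-independent.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\psi(u)$ be a most likely value of the $V$ in Lemma~\ref{lem:round}.
It has probability at least $|\R|^{-k}$, and $\Lambda^f(\cdot;p)$ and $\ell^f(\cdot;p)$ have the same minimum.
So the excess target loss of $\psi(u)$ is at most $|\R|^k$ times the excess surrogate loss of $u$, which implies calibration.

(b) Take an instance on $k_0$ positions and a point $u$ whose surrogate cost is below the discrete minimum, $\mathrm{OPT}$.
By continuity we may assume that each $u_i$ is uniform on a list $w_{i,1},\dots,w_{i,n}$.
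Let $\tau_{ij}\in\Sc_n$ sort the $i$th list by decreasing cost on $y^j_i$.
On the positions $\Omega=[k_0]\times\Sc_n$, consider the instance with cost
\[
H(x)=\sum_j\frac{p_j}{n!}\sum_{\pi\in\Sc_n}F_j\bigl((x_{i,\tau_{ij}\pi}(y^j_i))_{i\in[k_0]}\bigr),\qquad x\in\R^\Omega .
\]
A permutation $\pi'\in\Sc_n$ acts on $x$ by replacing each $x_{i,\tau}$ with $x_{i,\tau\pi'}$, and this preserves $H$.
By eq.~\eqref{eq:sorted}, the choice $x_{i,\tau}=w_{i,\tau(1)}$ has $H(x)<\mathrm{OPT}$.
If $x_{i,\tau}$ does not depend on $\tau$, then $H(x)\ge\mathrm{OPT}$.
Hence every minimizer of $H$ is moved by some permutation.

Now take $m$ disjoint copies of this instance, called blocks, with predictions $x^1,\dots,x^m$.
For every class $a$, nonempty $J\subseteq[m]$, and choice of positions $(\omega_\beta)_{\beta\in J}\in\Omega^J$, add the term
\begin{equation}\label{eq:probe}
\max_{\beta\in J}x^\beta_{\omega_\beta}(a)
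\end{equation}
with a common weight $\delta>0$.
Its polymatroid is the indicator that a set contains one of the chosen positions.
The total cost is invariant under independent permutations in the $m$ blocks.
For small $\delta$, any minimizer $x$ of the total cost minimizes $H$ in each block.

Fix such an $x$.
In each block $\beta$, some permutation changes the cost of some position $\omega_\beta$ on some class $a$.
Call the two costs $s<t$.
At least $m'=\lceil m/(C|T_0|^2)\rceil$ blocks share the same triple $(a,s,t)$; say they are the first $m'$.
Applying or not applying the permutation in each of them gives a minimizer for every $\xi\in\{0,1\}^{m'}$, in which $\omega_\beta$ costs $s+(t-s)\xi_\beta$ on $a$.
For $J\subseteq[m']$, the term~\eqref{eq:probe} then equals
\[
s+(t-s)\Bigl(1-\prod_{\beta\in J}(1-\xi_\beta)\Bigr).
\]
The functions in parentheses vanish at $\xi=0$ and are linearly independent as $J\neq\varnothing$ varies.
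So the tie rank is at least $2^{m'}-1$.
The instance has $O(m)$ positions and $2^{O(m)}$ terms, and Lemma~\ref{lem:realize} finishes the proof.
\end{proof}

\section{Liftable menus must allow abstention}\label{sec:classification}

By Theorem~\ref{thm:dichotomy}, it remains to decide which menus are liftable.
We show that a liftable menu has a way to average two costs that treats all classes alike.
This operation imposes a Helly property and a parity condition, which together force the abstain reports.

\subsection{Averaging two reports}

All random maps in this section range over finite sets, so almost sure statements hold on their entire support.

\begin{lemma}\label{lem:rho}
If $\R$ is liftable, there is a random symmetric map $\rho:\R\times\R\to\R$ such that every polymatroid $f$ on the set of triples $e=(r,r',a)\in\R\times\R\times\A$ satisfies
\begin{equation}\label{eq:rho}
\E\,F\bigl((\rho(r,r')(a))_e\bigr)\le\tfrac12F\bigl((r(a))_e\bigr)+\tfrac12F\bigl((r'(a))_e\bigr).
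\end{equation}
For rational menus the converse holds, so their liftability is decided by a finite linear program.
\end{lemma}

\begin{lemma}\label{lem:theta}
If $\R$ is liftable, there are a set of \emph{levels} $T\subseteq T_0$ and a random symmetric nondecreasing map $\theta:T_0\times T_0\to T$ such that
\begin{enumerate}
\item[(i)] $\E\,\theta(s,t)\le(s+t)/2$ for all $s,t\in T_0$;
\item[(ii)] $\theta(z,z')\in U$ for all $z,z'\in U\cap T_0^\A$;
\item[(iii)] $\theta(t,t)=t$ for all $t\in T$.
\end{enumerate}
\end{lemma}

By (iii) and monotonicity, $\theta(s,t)\in[s,t]$ for levels $s\le t$.
Property (ii) also holds for $U_{ab}\cap T_0^2$, since the other coordinates can be filled with $\max T_0$.

\subsection{The Helly property and the sign of a level}

In this subsection $\R$ is liftable, and $T,\theta$ are as in Lemma~\ref{lem:theta}.
The first consequence is that cost guarantees which can be met two classes at a time can be met all at once.

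\begin{proposition}\label{prop:helly}
If $z\in T^\A$ and $(z(a),z(b))\in U_{ab}$ for all $a\ne b$, then $z\in U$.
\end{proposition}

\begin{proof}
Suppose not, and raise $z$ to a maximal element of $T^\A\setminus U$.
Let $S=\{a\mid z(a)<\max T\}$.
If $|S|\le2$, some report $r$ is at most $z$ on $S$.
Then $\theta(r,r)\in U$ is at most $z$ everywhere, a contradiction.

So $|S|\ge3$.
For $a\in S$, let $z^a\in U$ be $z$ with coordinate $a$ raised to the next level.
The value $\theta(z(a),z^a(a))$ is one of its two arguments.
By (i), the event $B_a$ that it is the larger one has probability at most $\frac12$.
For distinct $a,b\in S$, the vector $\theta(z^a,z^b)\in U$ would equal $z$ if neither $B_a$ nor $B_b$ occurred.
Among any three of these events, at least two therefore always occur.
Their probabilities sum to at most $\frac32$, a contradiction.
\end{proof}

The second consequence concerns a bounded edge of $K_{ab}$.
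Call a point of this edge \emph{marked} if it lies in $U_{ab}\cap T^2$.
A \emph{step} is a pair of consecutive marked points $(s,t')$ and $(s',t)$ of the edge, with $s<s'$ and $t<t'$.

\begin{proposition}\label{prop:sign}
Every vertex of $K_{ab}$ lies in $U_{ab}\cap T^2$.
Moreover, there is a single function $\sigma:\reals\to\{-1,1\}$ such that, for every step of every $K_{ab}$, $\sigma$ is constant on $(s,s')$ and takes the opposite constant value on $(t,t')$.
\end{proposition}

\begin{proof}
A vertex $z$ is the projection of a report, and is the unique minimizer over $K_{ab}$ of a linear function with positive coefficients.
Since $\theta(z,z)\in U_{ab}$ has mean at most $z$, it equals $z$.
Thus $z\in T^2$.

Call a pair of levels $s<s'$ \emph{balanced} if $\theta(s,s')$ equals $s$ and $s'$ with probability $\frac12$ each.
Let $B_{s,s'}$ be the event that it equals $s'$.
Given a step, the point $(\theta(s,s'),\theta(t,t'))$ lies in $U_{ab}\cap T^2$, and its mean is at most the midpoint of the step.
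So it always lies on the line of the edge, and its mean is exactly the midpoint.
It is marked and lies between the two ends of the step, so it equals each end with probability $\frac12$.
Hence $s<s'$ and $t<t'$ are balanced, with complementary events.

Next, let $s<s'$ and $t<t'$ be any balanced pairs whose open intervals meet.
We claim that $B_{s,s'}=B_{t,t'}$.
Assume $s'\le t'$ and put $x=\max(s,t)<s'$.
We have $\theta(x,t')\ge x$ always, and $\theta(x,t')=t'$ on $B_{t,t'}$.
By (i), $\theta(x,t')=x$ off $B_{t,t'}$, and there $\theta(s,s')\le x<s'$.
Thus $B_{s,s'}\subseteq B_{t,t'}$, and both events have probability $\frac12$.

Fix one outcome of $\theta$.
Set $\sigma=1$ on the open interval of each balanced pair whose event occurs, and $\sigma=-1$ elsewhere.
By the claim, $\sigma=-1$ on the open interval of every other balanced pair.
\end{proof}

In particular, no step can cross the diagonal at an interior point $(c,c)$, because both of its intervals would contain $c$.
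Hence
\begin{equation}\label{eq:diagonal}
\text{a point $(c,c)$ on a bounded edge of $K_{ab}$ lies in $U_{ab}\cap T^2$.}
\end{equation}

\subsection{The classification}

If $\R$ is invariant under permutations of the classes, all the $K_{ab}$ equal one symmetric polygon $K$.
Let $c=\min\{t\mid(t,t)\in K\}$.
The \emph{corners} of $\R$ are the vertices of $K$ together with $(c,c)$.
By symmetry $s+t\ge2c$ on $K$, so every corner is a minimal point of $K$.

\begin{theorem}\label{thm:main}
Let $\R$ be a menu.
\begin{enumerate}
\item[(a)] Suppose $C=2$. Then $\R$ is liftable if and only if
\[
\min_{r\in\R}\max_ar(a)=\min_{z\in\conv\R}\max_az(a).
\]
\item[(b)] Suppose $\R$ is invariant under permutations of the classes. Then $\R$ is liftable if and only if it contains $(s,t,\dots,t)$ for every corner $(s,t)$ with $s\le t$.
\item[(c)] Let $d$ be an integer metric of diameter $D$ that also takes the value $D-1$, such as the metric of a connected graph. Suppose $\R\subset P_d$ contains $d(a,\cdot)$ for all $a$. Then $\R$ is liftable if and only if $\R_d\subseteq\R$.
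\end{enumerate}
\end{theorem}

\begin{proof}[Proof of necessity]
Let $\R$ be liftable. Sufficiency is proved in \S~\ref{sec:construct}.

(a) Let $c$ be the right-hand side, so that $(c,c)$ lies on the boundary of $K_{ab}$.
If it is on one of the two rays, it dominates a vertex, which is a report.
Otherwise it dominates a report by~\eqref{eq:diagonal}.

(b) All corners lie in $U_{ab}\cap T^2$, by Proposition~\ref{prop:sign} and~\eqref{eq:diagonal}.
A corner $(s,t)$ with $s\le t$ has $t\ge c$, so also $(t,t)\in U_{ab}$.
By Proposition~\ref{prop:helly}, $(s,t,\dots,t)$ dominates a report.
Since $(s,t)$ is minimal in $K$, it equals that report.

(c) For classes $a,b$ at distance $e\ge1$, the polygon $K_{ab}$ has one bounded edge, from $(0,e)$ to $(e,0)$.
Its steps show that
\begin{equation}\label{eq:reflect}
\sigma(e-x)=-\sigma(x)\quad\text{for all but finitely many }x\in(0,e).
\end{equation}
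Using $e=D-1$ and then $e=D$ gives $\sigma(x+1)=\sigma(x)$ on $(0,D-1)$, again with finitely many exceptions.
So for $x\in\frac12\Z\cap(0,D)$ and all small $\delta>0$,
\[
\sigma(x-\delta)=-\sigma(D-x+\delta)=-\sigma(x+\delta),
\]
because $D-2x$ is an integer.
Thus $\sigma$ changes sign at every such $x$, and no step can pass over one.
It follows that $(x,e-x)$ is marked for every pair of classes at distance $e$ and every $x\in\frac12\Z\cap[0,e]$.
In particular $\frac12\Z\cap[0,D]\subseteq T$.

Let $z\in\R_d$.
Its coordinates are at most $D$, so $z\in T^\A$.
For classes at distance $e$, the pair $(z(a),z(b))$ dominates the marked point $(x,e-x)$ with $x=\min(z(a),e)$.
By Proposition~\ref{prop:helly}, $z$ dominates a report.
Since $z$ is minimal in $P_d$, it equals that report.
\end{proof}

We can now answer the questions from the introduction.
By (b), the $\alpha$-abstain menu is liftable exactly when $\alpha\le\frac12$, for any number of classes.
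Above that price, some label-independent polymatroid requires exponential dimension.
Offering all pairs of classes does not help, and if a pair costs less on its own two classes than full abstention does, offering it destroys liftability.

By (a), if two classes have error costs $c_1,c_2>0$, then one added report $(\alpha,\beta)$ with $\alpha,\beta>0$ works exactly when $\alpha=\beta\le c_1c_2/(c_1+c_2)$.
So the price of abstaining cannot depend on the class, even when the price of an error does.
By (c), $\R_d$ is the unique smallest liftable extension of a graph metric that respects the triangle inequality.

\section{Constructing the surrogates and their links}\label{sec:construct}

\subsection{Two classes}

With two classes, we cancel opposing predictions against each other and then round with one shared random number.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}(a)]
Let $c$ be the common value, attained by $r_0\in\R$.
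Given $u$, we construct a random $V$ with $\E F(V[y])\le\Lambda^f(u,y)$ for all $f$ and $y$, which implies eq.~\eqref{eq:exact}.
By monotonicity we may assume that $r_0$ and all reports used by $u$ are minimal in $\R$.

The minimal reports form a path along which one cost rises and the other falls.
Removing $r_0$ leaves two possibly empty arms.
Moving outward along a nonempty arm, the falling cost stays at most $c$.
The rising cost starts at exactly $c$, since otherwise a mixture of $r_0$ and an arm report would have both costs below $c$.
So if both arms are nonempty, then $r_0=(c,c)$.

\emph{Cancelling.}
This step is needed only if both arms are nonempty.
While $u_i$ has mass on both, let $r$ and $r'$ be the reports in its support nearest to $r_0$ on the two arms.
The segment between them crosses the diagonal, so $\lambda r+(1-\lambda)r'\ge r_0$ for some $\lambda\in(0,1)$.
Move mass from $r$ and $r'$ to $r_0$, in the ratio $\lambda:1-\lambda$, until one is exhausted.
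In the end we obtain $u'$ in which each position uses at most one arm.

We claim that $\Lambda^f(u',y)\le\Lambda^f(u,y)$.
Let $h,h'$ be as in eq.~\eqref{eq:layered} for $u,u'$.
Expected costs have not increased, so $\int(h_i-h_i')\ge0$.
Let $\alpha_i$ be the mass of $u_i'$ on the arm where the cost of $y_i$ rises, and $1-\beta_i$ its mass on the other arm.
Because the innermost mass was moved first,
\[
h_i'(t)=\max(h_i(t),\beta_i)\ \text{ for }t<c,\qquad h_i'(t)=\min(h_i(t),\alpha_i)\ \text{ for }t\ge c.
\]
For each $i$, either $\alpha_i=0$ or $\beta_i=1$.
So an ordering $\prec$ of the positions by decreasing $\alpha_i+\beta_i$ sorts both $\alpha$ and $\beta$.
Let $g$ be its greedy vector.
Let $g(t)$ be the greedy vector of the ordering by decreasing $h'(t)$, with ties broken by $\prec$.

Suppose $h_i(t)>h_i'(t)$, so that $t\ge c$ and $h_i'(t)=\alpha_i$.
Since $h'(t)\le\alpha$, every predecessor of $i$ at $t$ is a predecessor under $\prec$.
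Submodularity gives $g_i(t)\ge g_i$.
Suppose instead $h_i(t)<h_i'(t)$, so that $t<c$ and $h_i'(t)=\beta_i$.
Since $h'(t)\ge\beta$, every predecessor under $\prec$ is a predecessor at $t$, and $g_i(t)\le g_i$.
Therefore
\[
\Lambda^f(u,y)-\Lambda^f(u',y)\ge\int\langle g(t),h(t)-h'(t)\rangle\,dt\ge\sum_ig_i\int(h_i-h_i')\ge0 .
\]

\emph{Rounding.}
Draw one uniform $\xi\in(0,1)$, and let $V_i$ be the $\xi$-quantile of $u_i'$, ordered outward from $r_0$.
Almost surely, $\{V[y]>t\}$ equals $\{h'(t)>\xi\}$ for $t<c$ and $\{h'(t)>1-\xi\}$ for $t\ge c$.
In both cases $\E f(\{V[y]>t\})=F(h'(t))$.
Integrating over $t$ gives $\E F(V[y])=\Lambda^f(u',y)$.
\end{proof}

\subsection{A Lov\'asz hinge on the tight span}

The other two cases share one construction, which uses only $C-1$ scores per position.
A \emph{scale} is an increasing bijection $\gamma:\reals\to\reals$ with $\gamma(0)\ge0$ that is affine between consecutive points of $\frac12\Z$.

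\begin{definition}
Let $d$ be as in \S~\ref{sec:tight}, let $\gamma$ be a scale, and put $P=\gamma(P_d)$.
The menu $\R$ is \emph{complete} for $(d,\gamma)$ if $P$ is convex, $\R\subset P$, and $\gamma(z)\in U$ for every half-integral $z\in P_d$.
\end{definition}

For scores $w\in\reals^\A$, let $m(w)=\min\{m\mid m\ones-w\in P\}$ and $\phi(w)=m(w)\ones-w\in P$.
The function $m$ is finite, and it is convex because its epigraph is a linear preimage of $P$.
For $u\in(\reals^\A)^k$, define the convex surrogate
\begin{equation}\label{eq:hinge}
L^f(u,y)=F_y\bigl(\phi(u_1)(y_1),\dots,\phi(u_k)(y_k)\bigr).
\end{equation}
Adding a constant to $u_i$ changes nothing, so the dimension is $k(C-1)$.
When $\gamma$ is the identity,
\[
\phi(w)(a)=\max_{b,b'}\frac{d(b,b')+w(b)+w(b')}2-w(a).
\]
For a path, this is the ordinal regression surrogate of Fathony, Bashiri and Ziebart~\cite{FBZ}.

To round, take $\tau\in(0,\frac12)$ and put $[x]_\tau=\frac12(\lfloor x+\tau\rfloor+\lceil x-\tau\rceil)$.
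This sends $x$ to the nearest integer if that is within $\tau$, and otherwise to the nearest point of $\Z+\frac12$.
For $z\in P^k$, let $z^\tau=\gamma([\gamma^{-1}(z)]_\tau)$.

\begin{lemma}\label{lem:half}
Let $\R$ be complete for $(d,\gamma)$, and let $z\in P^k$.
Then $z^\tau\in U^k$ for all $\tau$.
For uniform $\tau$, we have $\E F(z^\tau[y])=F(z[y])$ for all $f\in\F_k$ and $y\in\Y$.
\end{lemma}

Given $u$, put $z_i=\phi(u_i)$.
The distances from the $kC$ numbers $\gamma^{-1}(z_i(a))$ to $\Z$ cut $(0,\frac12)$ into at most $kC+1$ intervals, and $z^\tau$ is constant on each.
Choose $\tau$ inside a longest interval, and let $\psi(u)_i$ be any report below $z_i^\tau$.
Like the links in~\cite{FFN22}, this one looks for a gap among the coordinates and does not depend on $f$.

\begin{theorem}\label{thm:link}
Let $\R$ be complete for $(d,\gamma)$.
For all $f$, $p$ and $u$,
\[
\ell^f(\psi(u);p)-\min_v\ell^f(v;p)\le(kC+1)\Bigl(L^f(u;p)-\inf_{u'}L^f(u';p)\Bigr).
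\]
In particular $(L^f,\psi)$ is calibrated, and $\R$ is liftable.
\end{theorem}

\begin{proof}
On each interval choose a prediction $v^\tau\le z^\tau$, using $\psi(u)$ on the selected one.
Lemma~\ref{lem:half} gives $\E\,\ell^f(v^\tau;p)\le L^f(u;p)$.
Conversely, $\phi(-r)\le r$ for $r\in\R$, so $L^f(-v;p)\le\ell^f(v;p)$ for all $v\in\R^k$.
The two losses thus have the same infimum.
The bound follows because the selected interval has probability at least $1/(kC+1)$.
Liftability follows from Theorem~\ref{thm:dichotomy}(b).
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}(b) and (c)]
In (c), the menu is complete for $d$ and the identity scale, by \S~\ref{sec:tight}.
This direction holds for every integer metric.

In (b), symmetry lets us list the corners as $(t_j,t_{2n-j})$ for $0\le j\le2n$, where $t_0<\dots<t_{2n}$ and $t_n=c$.
Let $d(a,b)=n$ for $a\ne b$, and choose a scale with $\gamma(j/2)=t_j$.
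Then $P$ is the set of vectors all of whose pairs of coordinates lie in $K$.
So $P$ is convex and contains $\R$.
Let $z\in P_d$ be half-integral, with smallest coordinate $j/2$.
If $j\ge n$, then $\gamma(z)\ge c\ones$.
Otherwise $\gamma(z)$ dominates a permutation of $(t_j,t_{2n-j},\dots,t_{2n-j})$.
Hence $\R$ is complete.
\end{proof}

\subsection{What the abstain problem says about the original target}

For many metrics, solving the abstain problem also locates an optimal prediction that does not abstain.
Call $d$ \emph{Helly} if every integral point of $P_d$ dominates some $d(a,\cdot)$.
Complete graphs and trees, with all vertices as classes, are examples.
The proof below is the persistency argument of~\cite{NT,HMNT}; see~\cite{Kol} for its bisubmodular form.

\begin{proposition}\label{prop:persist}
Let $d$ be a Helly integer metric, and let $v$ minimize $\ell^f(\cdot;p)$ over $\R_d^k$.
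Among the predictions that name a class at every position, some optimal one names classes $x_i$ with $v_i(x_i)\le\frac12$ for all $i$.
In particular, it agrees with $v$ wherever $v$ names a class.
\end{proposition}

\appendix
\section{Notation table}\label{app:notation}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\A$, $C$, $\Y=\A^k$ & Classes, their number, and labels\\
$\R$, $T_0$ & Menu of cost vectors, and the costs that occur\\
$U$, $U_{ab}$, $K_{ab}$ & Vectors dominating a report, a projection, and its convex hull\\
$v[y]$ & Individual costs $(v_i(y_i))_i$\\
$\ell^f$, $\Lambda^f$, $L^f$ & Target~\eqref{eq:target}, layered hinge~\eqref{eq:layered}, tight span hinge~\eqref{eq:hinge}\\
$P_d$, $\R_d$ & Polyhedron of $d$, and half-integral points of its tight span\\
$T$, $\theta$, $\sigma$ & Levels, averaging map, and sign function\\
\bottomrule
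\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{Omitted proofs}\label{app:proofs}

\subsection{Omitted proofs from \S~\ref{sec:dichotomy}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Both sides are linear in $f$, so it suffices to treat finitely many generators of $\F_k$.
Consider the finite game in which one player chooses $v\in\R^k$, the other chooses a generator $f$ and a label $y$, and the first pays $F(v[y])-\Lambda^f(u,y)$.
A mixed strategy of the second player is an instance.
By eq.~\eqref{eq:exact}, it has a reply with payment at most $0$.
The minimax theorem gives the law of $V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $n=\lceil\log_2N\rceil$, and give each term a distinct $n$-bit code.
For the first claim, append this code to $y^j$, written with two classes.
Assign the resulting label the polymatroid $S\mapsto f_j(S\cap[k_0])$ and probability proportional to $p_j$.
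Theorem~\ref{thm:RA} gives the bound.
Here and below, further positions can be added and ignored.

Now let $\R$ be anchored by $r^*$, with $r^*(a_0)=\min T_0$ and $r^*(a_1)=\max T_0$.
Let $r^*$ be uniquely optimal for $q\in\Delta_\A$.
After a perturbation, $q$ has full support and rational entries with denominator $Q$.
Add a set $B$ of switch positions, arranged as $n$ pairs of groups of size $Q$.
The code of $j$ selects one group from each pair; let $B_j$ be their union.
Define
\[
f(S)=W|S\cap B|+\sum_jf_j'(S),\qquad
f_j'(S)=\begin{cases}f_j([k_0])&\text{if }S\cap B_j\ne\varnothing,\\ f_j(S\cap[k_0])&\text{otherwise.}\end{cases}
\]
Each $f_j'$ is a polymatroid, being $f_j$ composed with a map that preserves unions and the empty set.
Its extension is $F_j'(x)=F_j\bigl((\max(x_i,\max_{B_j}x))_{i\le k_0}\bigr)$.

We use two kinds of labels, and describe their losses when every switch predicts $r^*$.
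The $j$th \emph{active} label extends $y^j$ by $a_0$ on $B_j$ and by $a_1$ on the other switches.
Every other $B_{j'}$ then contains a switch of maximum cost, so the loss is $F_j(v[y^j])$ plus a constant.
There are also $Q$ \emph{idle} labels, arbitrary on $[k_0]$.
In the $\nu$th one, every group carries the $\nu$th cyclic shift of a fixed word with letter frequencies $q$.
Each group contains $a_1$, so the loss is constant.

Give the active labels total mass $\delta$, in proportion to the $p_j$, and spread the rest evenly over the idle labels.
For small $\delta>0$, the report $r^*$ is uniquely optimal for the class distribution at each switch.
For large $W$, every minimizer therefore predicts $r^*$ at all switches.
On $[k_0]$ the minimizers are then exactly those of the instance, and Theorem~\ref{thm:RA} applies.
\end{proof}

\subsection{Omitted proofs from \S~\ref{sec:classification}}

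\begin{proof}[Proof of Lemma~\ref{lem:rho}]
For each unordered pair $\{r,r'\}$, allowing $r=r'$, create $N$ positions at which $u_i$ is uniform on the list $r,r'$.
Take $V$ from Lemma~\ref{lem:round}.
Let $\rho(r,r')=\rho(r',r)$ be a most frequent report of $V$ on these positions.

Fix $f$.
Independently of $V$ and of each other, give each position $i$ of the pair $\{r,r'\}$ a uniformly random triple $e_i$ of the form $(r,r',a)$ or $(r',r,a)$.
Let $y_i$ be its class, and put $f'(S)=f(\{e_i\mid i\in S\})$.
This is a polymatroid, and $F'(x)=F(\hat x)$, where $\hat x_e=\max\{x_i\mid e_i=e\}$ and an empty maximum is $0$.
The point $u$ is the midpoint of the two predictions given by the first and second entries of the $e_i$.
By convexity and monotonicity, $\Lambda^{f'}(u,y)$ is at most the right side of eq.~\eqref{eq:rho}.

Let $\delta_N=C|\R|^2(1-\frac1{2C})^{N/|\R|}$.
Given $V$, with probability at least $1-\delta_N$ every triple $(r,r',a)$ is assigned to some position with $V_i=\rho(r,r')$.
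In that case $F'(V[y])\ge F((\rho(r,r')(a))_e)$.
So eq.~\eqref{eq:rho} holds for all $f$ with its left side multiplied by $1-\delta_N$.
There are finitely many maps $\rho$, and a limit point of their laws as $N\to\infty$ satisfies eq.~\eqref{eq:rho}.

For the converse, fix $k$, and take $f\in\F_k$, $y\in\Y$ and $v,v'\in\R^k$.
Apply eq.~\eqref{eq:rho} to the polymatroid $S\mapsto f(\{i\mid(v_i,v_i',y_i)\in S\})$.
This shows that $G(v)=F(v[y])$ satisfies $\E\,G(\rho(v,v'))\le\frac12(G(v)+G(v'))$.
Kolmogorov, Thapper and \v{Z}ivn\'y~\cite{KTZ} prove the following.
If a set of rational-valued functions on powers of a finite domain satisfies this inequality for one random symmetric $\rho$, then for every $n$ there is a random symmetric $n$-ary map $\rho_n$ with $\E\,G(\rho_n(v^1,\dots,v^n))\le\frac1n\sum_\nu G(v^\nu)$ for all its members.
Apply this to all labels and to rational generators of $\F_k$.
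For $u$ given by lists, $V_i=\rho_n(w_{i,1},\dots,w_{i,n})$ is unchanged by sorting the lists.
Hence eq.~\eqref{eq:sorted} gives $\E F(V[y])\le\Lambda^f(u,y)$, and eq.~\eqref{eq:exact} follows by continuity.
Finally, eq.~\eqref{eq:rho} is linear in the law of $\rho$ and need only be checked on finitely many generators.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
With $\rho$ from Lemma~\ref{lem:rho}, define for $s,t\in T_0$
\[
\theta_0(s,t)=\max\{\rho(r,r')(a)\mid r(a)\le s,\ r'(a)\le t\}.
\]
The set of triples in this maximum is nonempty, and $\theta_0$ is symmetric and nondecreasing.
Taking $f$ in eq.~\eqref{eq:rho} to be the indicator of meeting this set gives (i).
If $r\le z$ and $r'\le z'$, then $\theta_0(z,z')\ge\rho(r,r')$, which gives (ii).

To obtain (iii), let $\eta_1,\eta_2,\dots$ be independent copies of the map $t\mapsto\theta_0(t,t)$, also independent of $\theta_0$.
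Let $T$ be the set of $t$ that this map fixes almost surely.
For each $t\in T_0$, the sequence $\eta_n\circ\dots\circ\eta_1(t)$ is a Markov chain and a supermartingale on a finite set.
So it is eventually constant, at a state in $T$.
The limiting map $\eta:T_0\to T$ is nondecreasing, fixes $T$, and satisfies $\E\,\eta(t)\le t$.
It sends $U\cap T_0^\A$ into itself, since each $\eta_n$ does.
Hence $\theta=\eta\circ\theta_0$ has all three properties.
\end{proof}

\subsection{Omitted proofs from \S~\ref{sec:construct}}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
If $x+x'\ge e$ with $e\in\Z$, then
\begin{equation}\label{eq:floor}
\lfloor x+\tau\rfloor+\lceil x'-\tau\rceil\ge\lfloor x+\tau\rfloor+\lceil e-x-\tau\rceil=e .
\end{equation}
Averaging with the same inequality for $x',x$ gives $[x]_\tau+[x']_\tau\ge e$.
Rounding also preserves nonnegativity.
So it sends $P_d$ to half-integral points of $P_d$, and completeness gives $z^\tau\in U^k$.

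The map $x\mapsto[x]_\tau$ is nondecreasing.
If $x$ is at distance $\delta$ from $\Z$, it goes to the nearest point of $\Z+\frac12$ with probability $2\delta$, and otherwise to the nearest integer.
Its mean is therefore $x$.
Since $\gamma$ is affine between these two points, $x\mapsto\gamma([\gamma^{-1}(x)]_\tau)$ also has mean $x$, and eq.~\eqref{eq:comonotone} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:persist}]
Let $G(z)=\E_{Y\sim p}F_Y(z[Y])$ on $(\reals_+^\A)^k$.
It is convex, nondecreasing and submodular, and by Lemma~\ref{lem:half} the point $v$ minimizes it over $P_d^k$.
Call a pair $(z,z')$ of nonnegative arrays feasible if $z_i(a)+z_i'(b)\ge d(a,b)$ for all $i,a,b$.
Order the pairs increasingly in $z$ and decreasingly in $z'$.
The feasible pairs form a sublattice, on which $\Phi(z,z')=G(z)+G(z')$ is submodular.
By convexity, $\Phi\ge2G(v)$ there.

Put $v^-=\lfloor v\rfloor$ and $v^+=\lceil v\rceil$.
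The pairs $(v^-,v^+)$ and $(v^+,v^-)$ are feasible, by eq.~\eqref{eq:floor} with $\tau=0$.
They minimize $\Phi$, by eq.~\eqref{eq:comonotone}.
Taking a meet or a join with a minimizer never increases a submodular function.

Let $z$ be an optimal prediction among those that name classes.
Join $(z,z)$ with $(v^-,v^+)$, and then meet the result with $(v^+,v^-)$.
This gives the feasible pair $(z',z')$ with $z'=\min(\max(z,v^-),v^+)$, so $G(z')\le G(z)$.
Each $z_i'$ is an integral point of $P_d$, and hence dominates some $d(x_i,\cdot)$.
The classes $x_i$ are then optimal, and $d(x_i,b)\le v_i(b)+\frac12$ for all $b$.
Since $v_i$ lies in the tight span, $v_i(x_i)=\max_b\,(d(x_i,b)-v_i(b))\le\frac12$.
\end{proof}

\end{document}
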